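# Nested Block Thresholding and Minimax Rates for Irregular Regression Functions with Long Memory Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equispaced regression with stationary Gaussian errors over the classes of Hall, Kerkyacharian and Picard. Their members have smoothness $s_2$ except on $O(2^{i\gamma})$ intervals of length $2^{-i}$, where the smoothness drops to $s_1$. The optimality theorem of Li and Xiao requires $\gamma<(2s_1+1)/(2s_2+1)$ and known memory parameters. We construct a wavelet estimator that tests nested blocks of all dyadic lengths and uses neither $s_1,s_2,\gamma$ nor the error covariance. If the covariances are asymptotic to $C_0k^{-\alpha}$ with $0<\alpha<1$, its mean integrated squared error is
$$O\big(n^{-2\alpha s_2/(2s_2+\alpha)}+n^{-\alpha(2s_1+1-\gamma)/(2s_1+\alpha)}\big)$$
for every $0\le\gamma<1$. This rate is minimax when the spectral density is at least a positive multiple of $|\omega|^{\alpha-1}$. We also treat $\alpha=1$, short memory and, under stated restrictions on the parameters, $L^p$ losses.

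**Short title:** Nested Block Thresholding with Long Memory Data

**Mathematics Subject Classification:** Primary 62G08; Secondary 62C20, 62M10

**Keywords:** Adaptive estimation; block thresholding; long range dependence; minimax rate; multiwavelets; phase transition

## 1 Introduction

Li and Xiao (2007) studied the regression model
$$Y_t=g(t/n)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
with stationary Gaussian errors whose covariances satisfy $r(k)\sim C_0k^{-\alpha}$, $0<\alpha\le1$. The function $g$ lies in a class $\mathcal H$ introduced by Hall, Kerkyacharian and Picard (1998, 1999), which accommodates jumps, chirps and Doppler oscillations. The class has a regular smoothness $s_2$, an exceptional smoothness $s_1<s_2$, and an exponent $\gamma$ that limits the number of exceptional intervals. Under the restriction
$$\gamma<\frac{2s_1+1}{2s_2+1},\tag{1.2}$$
they showed that block thresholding has squared error risk $O(n^{-2\alpha s_2/(2s_2+\alpha)})$ for $\alpha<1$, and $O((\log n/n)^{2s_2/(2s_2+1)})$ for $\alpha=1$. Their thresholds depend on $\alpha$ and $C_0$. Restriction (1.2) comes from the theory for independent errors; see Hall, et al. (1999) and Cai (2002).

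In this paper we remove (1.2), and we dispense with knowledge of the covariance. Under the same assumption on the errors, the rate of Li and Xiao persists up to and including
$$\gamma_*=1-\frac{2\alpha(s_2-s_1)}{2s_2+\alpha},$$
which exceeds the bound in (1.2) whenever $\alpha<1$. For $\gamma_*<\gamma<1$ the irregularities determine the rate. Under an additional lower bound on the spectral density, we prove that our rates are minimax in both regimes. The same estimator also handles $L^p$ losses, subject to the restrictions in Theorems 3.1 and 3.2.

The effect of long memory on rates for smooth functions was found by Hall and Hart (1990). Wang (1996), Johnstone and Silverman (1997) and Johnstone (1999) developed wavelet thresholding over Besov classes under such noise, and Kulik and Raimondo (2009) considered $L^p$ losses. Johnstone and Paul (2014) obtained exact adaptive Besov rates in a sequence model with known noise levels and uniformly well conditioned correlation matrices. Beran and Shumeyko (2012) derived optimal tuning parameters for wavelet trend estimators. Caron, Dedecker and Michel (2021) and Caron Parte, Dedecker and Michel (2026) obtained risk bounds under long memory for piecewise polynomials on regular partitions. Their penalties involve the dependence parameters, and they examine data-driven versions by simulation. To our knowledge, the minimax rate over $\mathcal H$ beyond (1.2) has not been determined before.

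Our argument uses a feature of $\mathcal H$ that is invisible in the sizes of the wavelet coefficients: large coefficients must cluster. Exploiting dyadic trees of coefficients is an established idea; see Donoho (1997), Cohen, et al. (2001), Autin (2008) and Autin, Freyermuth and von Sachs (2011). Gloter and Hoffmann (2010) studied the related problem of recovering multifractal functions in white noise. The new ingredient here is a weighted block norm. Under long memory, its value on the noise stays bounded as the block grows, and it is concentrated enough to be calibrated from the data.

Section 2 describes the errors, the function class and the estimator. Section 3 states the results. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2 Notations and Estimators

Let $\{\varepsilon_t\}$ be a centered stationary Gaussian sequence with covariances $r(k)$ and $r(0)>0$. Put
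$$V(L)=\operatorname{Var}\Big(L^{-1}\sum_{t=1}^L\varepsilon_t\Big).$$
The upper bound uses two conditions.

**(A1)** $V$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha\le1$.

**(A2)** There are $K<\infty$ and $a\in(0,1]$ such that
$$\sum_{k\in F}|r(k)|\le Kq^{1-a}LV(L)$$
whenever $F\subset\mathbb Z$ is a union of $q$ intervals of $L$ consecutive integers.

Taking $L=1$ in (A2) shows that $r(k)\to0$. When $r(0)>0$ and $r(k)\to0$, all finite covariance matrices of the sequence are nonsingular (Brockwell and Davis, 1991, Proposition 5.1.1). In particular, $V>0$.

Both conditions follow from the assumption of Li and Xiao,
$$r(k)\sim C_0k^{-\alpha},\qquad C_0>0,\quad 0<\alpha\le1.\tag{2.1}$$
Indeed, $V(L)$ is then asymptotic to a positive multiple of $L^{-\alpha}$ if $\alpha<1$, and of $L^{-1}\log L$ if $\alpha=1$. The sum in (A2) is at most $C\sum_{k=1}^{qL}k^{-\alpha}$, so (A2) holds with $a=\alpha/2$. For $\alpha<1$, Karamata's theorem and Potter's bounds (Bingham, et al., 1987) give the same conclusion when $C_0$ is replaced by a positive slowly varying function. The conditions also hold, with $\alpha=a=1$, under *short memory*, by which we mean $\sum_{k\in\mathbb Z}|r(k)|<\infty$ and $\sum_{k\in\mathbb Z}r(k)>0$.

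The lower bound needs one more condition.

**(A3)** The errors have a spectral density $f$, and there is $c>0$ such that $f(\omega)\ge cLV(L)$ for all $L\ge1$ and $|\omega|\le\pi/L$.

If $V(L)\asymp L^{-\alpha}$, this follows from $f(\omega)\ge c|\omega|^{\alpha-1}$. It therefore covers independent errors and long memory fractional Gaussian noise. An example satisfying (2.1) with $\alpha=1$ is $r(k)=(1+|k|)^{-1}=\int_0^1x^{|k|}dx$. Here, for $|\omega|\le\pi/L$,
$$2\pi f(\omega)=\int_0^1\frac{1-x^2}{|1-xe^{\mathrm i\omega}|^2}\,dx\ge\int_0^1\frac{u\,du}{(u+\pi/L)^2}\ge c\log(eL).$$

The function class is that of Hall, et al. (1999), without restriction (1.2).

**Definition 2.1** *Fix integers $N,v\ge1$, constants $C_1,C_2,C_3>0$, and exponents $0\le s_1<s_2<N$ and $0\le\gamma<1$. A measurable function $g$ on $[0,1]$ belongs to $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ if, for each $i\ge0$, there is a set $S_i$ with $|S_i|\le C_32^{i\gamma}$ and the following property. For each $0\le j<2^i$, some polynomial of degree less than $N$ agrees with $g$ at $j2^{-i}$ and approximates $g$ on $[j2^{-i},(j+v)2^{-i}]\cap[0,1]$ with uniform error at most*

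1. *$C_12^{-is_1}$ if $j\in S_i$;*
2. *$C_22^{-is_2}$ if $j\notin S_i$.*

Like Li and Xiao, we take $n=2^J$. We use a discrete version of the multiwavelets of Alpert (1993), which needs no boundary correction. Let $L_0$ be the least power of two with $L_0\ge N$, and put $J_0=J-\log_2L_0$. For $i\le J_0$, let $P_iY$ be the function obtained by fitting a polynomial of degree less than $N$ by least squares on each cell $(j2^{-i},(j+1)2^{-i}]$. Define $P_ig$ and $P_i\varepsilon$ in the same way from the values at the design points.

For a power of two $L\ge2L_0$, orthonormalize
$$1,x,\dots,x^{N-1},\quad 1_{(1/2,1]}(x),\ x1_{(1/2,1]}(x),\dots,x^{N-1}1_{(1/2,1]}(x)$$
in this order, under the uniform distribution on $\{1/L,\dots,1\}$. Let $\psi_L$ be the $\mathbb R^N$-valued function formed by the last $N$ results, set to zero outside $(0,1]$. The Gram matrices converge to a nonsingular limit as $L\to\infty$. Hence all these orthonormal functions are bounded uniformly in $L$, and $\psi_L$ converges uniformly to a piecewise polynomial $\psi$ with orthonormal components.

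For $i<J_0$ and $L=n2^{-i}$, put $\psi_{ij}(x)=\psi_L(2^ix-j)$ and
$$\hat\beta_{ij}=\frac1L\sum_{t=1}^LY_{jL+t}\,\psi_L(t/L)=\beta_{ij}+U_{ij},$$
where $\beta_{ij}$ comes from $g$ and $U_{ij}$ from the errors. Then
$$P_{i+1}Y-P_iY=\sum_{j=0}^{2^i-1}\hat\beta_{ij}\cdot\psi_{ij}.$$
We write $\sigma_i=V(n2^{-i})^{1/2}$ for $0\le i\le J$.

A *block of height $m$* is a set $\Gamma=\{k2^m,\dots,(k+1)2^m-1\}$. For a finite set $A$ of indices, let $\nu_m(A)$ be the number of blocks of height $m$ that meet $A$. Define
$$w_m=2^{\sqrt m},\qquad Q_m(A)=\sum_{l=0}^mw_l\,\nu_l(A).$$
For a block $\Gamma$ of height $m$, define a norm on arrays $(z_j)_{j\in\Gamma}$ by
$$\Lambda_\Gamma(z)=\max_{\emptyset\ne A\subset\Gamma}\Big(\frac{\sum_{j\in A}|z_j|^2}{Q_m(A)}\Big)^{1/2}.\tag{2.2}$$
Since $Q_m(A)\ge|A|$, we have $\Lambda_\Gamma(z)\le\max_{j\in\Gamma}|z_j|$.

Put $M=\lceil J^{1/2}\rceil$ and $i_0=\lceil J^{3/4}\rceil$, and take $n$ large enough that $i_0\le J_0-1-M$. Write $\hat\beta_i=(\hat\beta_{ij})_j$, and similarly $\beta_i$ and $U_i$. For $i_0\le i<J_0$, let $\hat\Lambda_i$ be the minimum of $\Lambda_\Gamma(\hat\beta_i)$ over the blocks $\Gamma\subset\{0,\dots,2^i-1\}$ of height $M$. It is almost surely positive. Set
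$$\hat\alpha=\frac2M\log_2\frac{\hat\Lambda_{J_0-1}}{\hat\Lambda_{J_0-1-M}},\qquad
\lambda_i=2\min\Big\{\hat\Lambda_i,\ 3\min_{i<k\le J_0-M}2^{-(k-i)\hat\alpha/4}\hat\Lambda_k\Big\},\tag{2.3}$$
where an empty minimum is $+\infty$. The statistic $\hat\alpha$ is a two-scale analogue of the estimator of Abry and Veitch (1998). The inner minimum prevents the signal from inflating the thresholds at coarse levels.

Call a block $\Gamma\subset\{0,\dots,2^i-1\}$ *active* at level $i$ if $\Lambda_\Gamma(\hat\beta_i)>\lambda_i$. Let $\mathcal K_i$ be the set of $j$ for which all $i+1$ such blocks containing $j$ are active. The *nested block thresholding estimator* is
$$\hat g=P_{i_0}Y+\sum_{i=i_0}^{J_0-1}\sum_{j\in\mathcal K_i}\hat\beta_{ij}\cdot\psi_{ij}.\tag{2.4}$$
It depends only on the data and on $N$.

No search over subsets is needed to test a block. Put $Z_{\{j\}}=(|\hat\beta_{ij}|^2-\lambda^2)_+$. For a block $\Gamma$ of height $m$ with halves $\Gamma',\Gamma''$, put $Z_\Gamma=(Z_{\Gamma'}+Z_{\Gamma''}-\lambda^2w_m)_+$. By induction, $Z_\Gamma$ is the maximum of $\sum_{j\in A}|\hat\beta_{ij}|^2-\lambda^2Q_m(A)$ over $A\subset\Gamma$. Thus $\Lambda_\Gamma(\hat\beta_i)>\lambda$ exactly when $Z_\Gamma>0$.

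Below, $C$ and $c$ denote positive constants that may depend on the loss, the covariance $r$ and the parameters of $\mathcal H$, but not on $n$ or $g$.

## 3 Main results and discussions

For $s\ge0$, let $i(s)$ be the largest $i\in\{0,\dots,J\}$ with $\sigma_i\le\sigma_J2^{-is}$. The index $i=0$ always qualifies. Put $\delta_n(s)=2^{-i(s)}$. For $1\le p<\infty$, define
$$R_n=\delta_n(s_2)^{ps_2}+\delta_n(s_1)^{ps_1+1-\gamma},\qquad
\gamma_*=1-\frac{p\alpha(s_2-s_1)}{2s_2+\alpha}.\tag{3.1}$$
By (A1), $\delta_n(s)=n^{-\alpha/(2s+\alpha)+o(1)}$. Hence the first term of $R_n$ dominates when $\gamma<\gamma_*$, and the second dominates when $\gamma>\gamma_*$. Note that $\gamma_*>0$ whenever $p\le2$.

**Theorem 3.1** *Assume (A1) and (A2), and let $1\le p<\infty$. Suppose that $0<\gamma<1$, or that $\gamma=0<\gamma_*$. Then, for all sufficiently large $n=2^J$,*
$$\sup_{g\in\mathcal H}E\int_0^1|\hat g-g|^p\le CR_n.$$
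*The order of $R_n$ is as follows in the principal cases.*

*(i) Under (2.1) with $\alpha<1$, or under short memory with $\alpha=1$,*
$$R_n\asymp n^{-p\alpha s_2/(2s_2+\alpha)}+n^{-\alpha(ps_1+1-\gamma)/(2s_1+\alpha)}.$$

*(ii) Under (2.1) with $\alpha=1$ and $s_1>0$,*
$$R_n\asymp\Big(\frac{\log n}n\Big)^{ps_2/(2s_2+1)}+\Big(\frac{\log n}n\Big)^{(ps_1+1-\gamma)/(2s_1+1)}.$$
*If $s_1=0$, the second term is replaced by $n^{-(1-\gamma)}$.*

**Theorem 3.2** *Assume the hypotheses of Theorem 3.1 and (A3). If both $\gamma\ge\gamma_*$ and $p>2N+1$, assume also that $s_1\le N-1+\gamma$. Then, for all sufficiently large $n=2^J$,*
$$\inf_{\tilde g}\sup_{g\in\mathcal H}E\int_0^1|\tilde g-g|^p\ge cR_n.$$
*The infimum is over all estimators, including those that use $r$ and the parameters of $\mathcal H$.*

**Remark 3.1** For squared error, the two theorems determine the minimax rate under (A1)–(A3) for every class in Definition 2.1. Under (2.1), the estimator (2.4) attains the rate of Li and Xiao for all $\gamma\le\gamma_*$. If (A3) also holds, no estimator attains that rate for larger $\gamma$. For example, let $s_1=0$, $s_2=1$ and $\alpha=1/2$. Condition (1.2) gives the rate $n^{-2/5}$ for $\gamma<1/3$. The exact range is $\gamma\le3/5$, and beyond it the rate is $n^{-(1-\gamma)}$.

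**Remark 3.2** The second term in Theorem 3.1(i) has no logarithm, although the exceptional intervals are sparse and their positions are unknown. The sizes and numbers of large coefficients cannot explain this. In a sequence model with independent noise, allow any $2^{i\gamma}$ coefficients at level $i$ to have size up to $2^{-is_1}$. Choose $i$ with $2^{-is_1}\asymp\sigma_i\sqrt{\log n}$. The standard lower bound for sparse normal means (Johnstone, 2013) then gives squared error of order at least $(\log n/n)^{(2s_1+1-\gamma)/(2s_1+1)}$. The improvement over $\mathcal H$ comes from Lemma 4.1 below, which forces many ancestors of a large coefficient to be exceptional.

**Remark 3.3** For independent errors with known variance and $p=2$, model selection over dyadic partitions (Birgé and Massart, 2001) offers another way to exploit this clustering. Its extension to correlated errors (Caron, et al., 2021) multiplies the complexity of a model by the largest eigenvalue of the covariance matrix. Under (2.1) with $\alpha<1$, that eigenvalue has order $n^{1-\alpha}$. Lemma 4.2 avoids this factor.

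**Remark 3.4** The constants are uniform in $g$ but depend on $r$. We do not claim a lower bound for every covariance satisfying (2.1) alone. Two cases of $L^p$ loss are left open. We do not determine the exact rate when $\gamma=0$ and $\gamma_*\le0$. We also give no matching lower bound when $p>2N+1$, $\gamma\ge\gamma_*$ and $s_1>N-1+\gamma$. Neither case occurs for $p\le2$.

## 4 Proof of Theorem 3.1

Statements (i) and (ii) follow by inserting the order of $V$ into the definition of $\delta_n$. The class $\mathcal H$ increases with $\gamma$, so the case $\gamma=0<\gamma_*$ follows by using any exponent in $(0,\gamma_*)$. We therefore assume $0<\gamma<1$. Throughout, $n$ is large and $\rho_n=R_n^{1/p}$.

At each level the $\psi_{ij}$ are uniformly bounded and have disjoint supports of length $2^{-i}$. Minkowski's inequality gives
$$\big(E\|\hat g-g\|_p^p\big)^{1/p}\le T_1+T_2+C(T_3+T_4),\tag{4.1}$$
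where
$$T_1=\|P_{J_0}g-g\|_p,\qquad T_2=\big(E\|P_{i_0}\varepsilon\|_p^p\big)^{1/p},$$
$$T_3=\sum_{i=i_0}^{J_0-1}\Big(2^{-i}E\sum_{j\in\mathcal K_i}|U_{ij}|^p\Big)^{1/p},\qquad
T_4=\sum_{i=i_0}^{J_0-1}\Big(2^{-i}E\sum_{j\notin\mathcal K_i}|\beta_{ij}|^p\Big)^{1/p}.$$
We show that each term is $O(\rho_n)$.

We first record some consequences of the assumptions. By (A1), $\sigma_{i+1}/\sigma_i\to2^{\alpha/2}$ as $J-i\to\infty$. Thus, for every $\epsilon>0$,
$$C_\epsilon^{-1}2^{(k-i)(\alpha/2-\epsilon)}\le\sigma_k/\sigma_i\le C_\epsilon2^{(k-i)(\alpha/2+\epsilon)},\qquad0\le i\le k\le J.\tag{4.2}$$
It follows that
$$\sigma_i=2^{-(J-i)\alpha/2}n^{o(1)}\ \text{ uniformly in }i,\qquad
\sigma_{i(s)}\asymp2^{-si(s)},\qquad
\frac{i(s)}J\to\frac\alpha{2s+\alpha}.\tag{4.3}$$
Write $i_1=i(s_1)$, $i_2=i(s_2)$ and $b_i=\sigma_i2^{-i(1-\gamma)/p}$. Then $\rho_n\asymp\sigma_{i_2}+b_{i_1}$ and $\rho_n\ge n^{-1/2}$.

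For every fixed $k_0$,
$$\sum_{i\le\min(i_1+k_0,J)}b_i\le C\rho_n.\tag{4.4}$$
If $\alpha/2>(1-\gamma)/p$, then (4.2) bounds this sum by $Cb_{i_1}$. Otherwise (4.3) bounds it by $n^{-\alpha/2+o(1)}=o(\sigma_{i_2})$.

Next, let $(u_t)$ be supported on $q$ intervals of $L$ consecutive integers. The inequality $2|u_tu_{t'}|\le u_t^2+u_{t'}^2$ and (A2) give
$$\operatorname{Var}\Big(\frac1L\sum_tu_t\varepsilon_t\Big)\le Kq^{1-a}V(L)\,\frac1L\sum_tu_t^2.\tag{4.5}$$
In particular, $E|U_{ij}|^d\le C_d\sigma_i^d$ for every $d>0$.

**Lemma 4.1** *For $g\in\mathcal H$ and $0\le k\le i<J_0$, we have $|\beta_{ij}|\le C2^{-is_1}$. If $\lfloor j2^{k-i}\rfloor\notin S_k$, then also $|\beta_{ij}|\le C2^{-ks_2}$.*

*Proof.* The function $\psi_L$ is bounded and is orthogonal on its grid to polynomials of degree less than $N$. For the first bound, subtract the polynomial of Definition 2.1 for the cell $(i,j)$. For the second, subtract the polynomial for the level-$k$ cell containing it. ∎

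For a power of two $L\ge2L_0$, consider the stationary sequence
$$U_j^L=L^{-1}\sum_{t=1}^L\varepsilon_{jL+t}\psi_L(t/L),\qquad j\ge0.$$
For a block $\Gamma$ of height $m$, put $\mu_m(L)=E\Lambda_\Gamma(U^L)$. This does not depend on the position of $\Gamma$. The following lemma is the main probabilistic step, and we prove it at the end of the section.

**Lemma 4.2** *Assume (A1) and (A2).*

*(i) For every deterministic array $z$, every block $\Gamma$ of height $m$ and every $x>0$,*
$$P\Big\{\big|\Lambda_\Gamma(z+U^L)-E\Lambda_\Gamma(z+U^L)\big|>x\sqrt{V(L)}\Big\}\le2\exp\Big(-\frac{x^2w_m^a}{2K}\Big).$$

*(ii) For all $m$ and $L$, $c\sqrt{V(L)}\le\mu_m(L)\le C\sqrt{V(L)}$.*

*(iii) There is $m_0$ such that $\mu_m(L)\le\frac32\mu_{m'}(L)$ for all $L$ and all $m,m'\ge m_0$.*

*(iv) There is $L_1$ such that $\mu_m(L)/\sqrt{V(L)}\le3\mu_m(L')/\sqrt{V(L')}$ for all $m\ge m_0$ and $L,L'\ge L_1$.*

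Write $\mu_i=\mu_M(n2^{-i})$, so that $\mu_i\asymp\sigma_i$. Define
$$\bar\sigma_i=\sigma_i\quad(i\ge i_2),\qquad\bar\sigma_i=2^{-(i_2-i)\alpha/5}\sigma_{i_2}\quad(i<i_2).$$
By (4.2), $\sigma_i\le C\bar\sigma_i$.

**Lemma 4.3** *For each $g\in\mathcal H$ there is an event $\Omega$ on which*
$$1.9\mu_i\le\lambda_i\le C\bar\sigma_i,\qquad i_0\le i<J_0.$$
*Uniformly in $g$, $P(\Omega^c)=O(n^{-d})$ for every $d>0$.*

*Proof.* Let $\Omega$ be the event that
$$|\Lambda_\Gamma(\hat\beta_i)-E\Lambda_\Gamma(\hat\beta_i)|\le\mu_i/20$$
for all levels $i_0\le i<J_0$ and all their blocks of height $M$. By Lemma 4.2(i) and (ii), $P(\Omega^c)\le2n\exp(-c2^{aJ^{1/4}})$, which has the required order.

The triangle inequality gives $2\Lambda_\Gamma(U_i)\le\Lambda_\Gamma(\beta_i+U_i)+\Lambda_\Gamma(\beta_i-U_i)$. Since $U_i$ is symmetric, $E\Lambda_\Gamma(\hat\beta_i)\ge\mu_i$ for every block of height $M$.

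On the other hand, $2^{i-M}>C_32^{i\gamma}$ for $i\ge i_0$, so some block of height $M$ misses $S_i$. For that block, Lemma 4.1 gives $E\Lambda_\Gamma(\hat\beta_i)\le\mu_i+C2^{-is_2}$. Hence, on $\Omega$,
$$0.95\mu_i\le\hat\Lambda_i\le1.05\mu_i+C2^{-is_2}.\tag{4.6}$$
In particular, $\hat\Lambda_i\asymp\sigma_i$ for $i\ge i_2$. By (4.3), $i_0\le i_2\le J_0-1-M$, and so
$$\hat\alpha=\frac1M\log_2\frac{V(2L_0)}{V(2^{M+1}L_0)}+O(1/M)=\alpha+o(1)$$
uniformly on $\Omega$. Thus $\alpha/5\le\hat\alpha/4\le\alpha/3$.

The upper bound on $\lambda_i$ now follows from (2.3). Use $\hat\Lambda_i$ when $i\ge i_2$, and the term $k=i_2$ when $i<i_2$.

For the lower bound, let $i<k\le J_0-M$. Then $n2^{-k}\ge2^M\to\infty$, so (A1) gives $\sigma_i\le2^{-(k-i)\alpha/3}\sigma_k$. By Lemma 4.2(iv),
$$\mu_i\le3\mu_k\sigma_i/\sigma_k\le3\cdot2^{-(k-i)\hat\alpha/4}\mu_k.$$
Together with (4.6), this shows that both entries of the outer minimum in (2.3) are at least $0.95\mu_i$. ∎

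The coefficients $\beta_{ij}$ and all moments of $U_{ij}$ are bounded. By the Cauchy–Schwarz inequality, $\Omega^c$ therefore contributes $O(n^{-1})$ to $T_3$ and $T_4$. From now on we restrict those two terms to $\Omega$.

We next describe the large coefficients. Put
$$\mathcal B_i=\{j:|\beta_{ij}|>\mu_i/5\},\qquad W_m=\sum_{l=0}^mw_l,\qquad\tilde w_m=(m+1)w_mW_m^{p/2},$$
and
$$D_i=2^{-i}\sum_{m=0}^i\tilde w_m\nu_m(\mathcal B_i).$$
Note that $\tilde w_m=2^{O(\sqrt m)}$ and $D_i\ge2^{-i}|\mathcal B_i|$.

**Lemma 4.4** *Uniformly over $\mathcal H$, $\ \sum_{i=i_0}^{J_0-1}\bar\sigma_iD_i^{1/p}\le C\rho_n$.*

*Proof.* Let $k_0$ be a sufficiently large constant. We consider three ranges of levels.

If $i<i_2+k_0$, the bound $\nu_m(\mathcal B_i)\le2^{i-m}$ gives $D_i\le C$. These levels contribute at most $C\sigma_{i_2}$.

If $i\ge i_1+k_0$, then Lemma 4.1, (4.2) and (4.3) give
$$|\beta_{ij}|\le C2^{-i_1s_1}\le C\sigma_{i_1}\le C2^{-k_0\alpha/3}\mu_i\le\mu_i/5.$$
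Thus $\mathcal B_i$ is empty and $D_i=0$.

Now let $i_2+k_0\le i<i_1+k_0$. For $0\le m\le i$, put $k=\max(i-m,i_2+k_0)$. If the level-$k$ ancestor of $j$ is outside $S_k$, then
$$|\beta_{ij}|\le C2^{-ks_2}\le C2^{-k_0s_2}\sigma_{i_2}\le\mu_i/5.$$
So every level-$k$ ancestor of an element of $\mathcal B_i$ lies in $S_k$. Consequently,
$$\nu_m(\mathcal B_i)\le\nu_{i-k}(\mathcal B_i)\le C_32^{k\gamma}\le C\big(2^{(i-m)\gamma}+2^{i_2\gamma}\big).$$
Since $\gamma>0$, the series $\sum_m\tilde w_m2^{-m\gamma}$ converges. Also $\sum_{m\le J}\tilde w_m=n^{o(1)}$. Therefore
$$\bar\sigma_iD_i^{1/p}\le Cb_i+n^{o(1)}e_i,\qquad e_i=\sigma_i2^{-(i-\gamma i_2)/p}.$$

The sum of the $b_i$ is controlled by (4.4). By (4.3), $\log e_i$ differs from an affine function of $i$ by $o(J)$, uniformly in $i$. The remaining terms thus sum to at most
$$n^{o(1)}(e_{i_2}+e_{i_1})=n^{o(1)}\big(\sigma_{i_2}2^{-(1-\gamma)i_2/p}+b_{i_1}2^{-\gamma(i_1-i_2)/p}\big).$$
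This is $o(\rho_n)$, because $0<\gamma<1$ and both $i_2$ and $i_1-i_2$ have order $J$. ∎

**Bound for $T_1$.** On each cell of level $J_0$, the least squares fit reproduces polynomials of degree less than $N$. Its supremum norm is at most a constant times the largest absolute value fitted. Definition 2.1 and the inequality $\delta_n(s)\ge1/n$ give
$$T_1\le C\big(n^{-s_2}+n^{-s_1-(1-\gamma)/p}\big)\le C\rho_n.$$

**Bound for $T_2$.** For each $x$, $P_{i_0}\varepsilon(x)$ is an average of the errors in one cell with bounded weights. By (4.5), its variance is at most $C\sigma_{i_0}^2$. Hence $T_2\le C\sigma_{i_0}\le C\sigma_{i_2}\le C\rho_n$.

**Bound for $T_3$.** Fix $i$, and call a block *quiet* if it misses $\mathcal B_i$. Let $\Gamma$ be quiet and of height $m\ge m_0$. Then $\Lambda_\Gamma(\beta_i)\le\mu_i/5$. If $\Omega$ occurs and $\Gamma$ is active, Lemmas 4.3 and 4.2(iii) give
$$\Lambda_\Gamma(U_i)>1.7\mu_i\ge\mu_m(n2^{-i})+0.2\mu_i.$$
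By Lemma 4.2(i), this has probability at most $C\exp(-cw_m^a)$. After increasing $C$, the same bound holds trivially for $m<m_0$.

An inactive block contains no element of $\mathcal K_i$. The Cauchy–Schwarz inequality therefore yields, for every quiet block of height $m$,
$$E\Big(1_\Omega\sum_{j\in\mathcal K_i\cap\Gamma}|U_{ij}|^p\Big)\le C\sigma_i^p2^m\exp(-cw_m^a).\tag{4.7}$$

Suppose that $\mathcal B_i$ is nonempty. Its complement is the disjoint union of the maximal quiet blocks. The sibling of each such block meets $\mathcal B_i$, so there are at most $|\mathcal B_i|$ of them of each height. The series $\sum_m2^m\exp(-cw_m^a)$ converges. Adding the indices in $\mathcal B_i$ itself, we get
$$E\Big(1_\Omega\sum_{j\in\mathcal K_i}|U_{ij}|^p\Big)\le C\sigma_i^p|\mathcal B_i|.$$

If $\mathcal B_i$ is empty, apply (4.7) to the whole level, which is a block of height $i\ge i_0$. The resulting bound is smaller than every power of $n^{-1}$.

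Lemma 4.4 now gives
$$T_3\le C\sum_i\bar\sigma_iD_i^{1/p}+O(n^{-1})\le C\rho_n.$$

**Bound for $T_4$.** By Lemma 4.1 and the definition of $\mathcal B_i$, the coefficients outside $\mathcal B_i$ contribute at most
$$C\sum_i\min(\sigma_i,2^{-is_2})+C\sum_i2^{-i(1-\gamma)/p}\min(\sigma_i,2^{-is_1})\le C\rho_n.\tag{4.8}$$
For the last inequality, split the first sum at $i_2$ and the second at $i_1$, and use (4.2)–(4.4).

It remains to treat the large coefficients that are discarded. The complement of $\mathcal K_i$ is the disjoint union of the maximal inactive blocks. Applying (2.2) in each of these blocks and adding gives
$$\sum_{j\in A}|\hat\beta_{ij}|^2\le\lambda_i^2Q_i(A)\qquad\text{whenever }A\cap\mathcal K_i=\emptyset.\tag{4.9}$$
For $0\le m\le i$, let
$$A_m=\{j\in\mathcal B_i\setminus\mathcal K_i:|\hat\beta_{ij}|^2>2\lambda_i^2W_m\}.$$
We have $\nu_l(A_m)\le|A_m|$ for $l\le m$, and $\nu_l(A_m)\le\nu_l(\mathcal B_i)$ for $l>m$. So (4.9) implies
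$$2W_m|A_m|\le W_m|A_m|+\sum_{l=m+1}^iw_l\nu_l(\mathcal B_i).$$
Thus $|A_m|\le\sum_{l=m+1}^iw_l\nu_l(\mathcal B_i)$, and in particular $A_i=\emptyset$. Splitting the indices according to the decreasing sets $A_m$, we obtain
$$\sum_{j\in\mathcal B_i\setminus\mathcal K_i}|\hat\beta_{ij}|^p
\le(2\lambda_i^2)^{p/2}\Big(|\mathcal B_i|+\sum_{m=0}^{i-1}W_{m+1}^{p/2}|A_m|\Big)
\le(2\lambda_i^2)^{p/2}\,2^iD_i.$$
Since $|\beta_{ij}|\le|\hat\beta_{ij}|+|U_{ij}|$, Lemma 4.3 gives
$$2^{-i}E\Big(1_\Omega\sum_{j\in\mathcal B_i\setminus\mathcal K_i}|\beta_{ij}|^p\Big)\le C\bar\sigma_i^pD_i.$$
Together with (4.8) and Lemma 4.4, this proves $T_4\le C\rho_n$. The theorem follows from (4.1), once Lemma 4.2 is established.

**Proof of Lemma 4.2.** Write $\sigma=\sqrt{V(L)}$.

*Part (i).* The variable $\Lambda_\Gamma(z+U^L)$ is the supremum of
$$Q_m(A)^{-1/2}\sum_{j\in A}u_j\cdot(z_j+U_j^L)$$
over nonempty $A\subset\Gamma$ and arrays with $\sum_{j\in A}|u_j|^2=1$. By (4.5) and the orthonormality of the components of $\psi_L$, each of these Gaussian variables has variance at most
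$$K\sigma^2\frac{|A|^{1-a}}{Q_m(A)}\le K\sigma^2Q_m(A)^{-a}\le K\sigma^2w_m^{-a}.$$
The supremum is therefore a Lipschitz function of a standard Gaussian vector, with squared Lipschitz constant at most $K\sigma^2w_m^{-a}$. A function with Lipschitz constant $\ell$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(2\ell^2))$ (Ledoux, 2001). This proves (i).

*A limit as $L\to\infty$.* Put $X_L(u)=(L\sigma)^{-1}\sum_{t\le uL}\varepsilon_t$. For distinct dyadic rationals $u,u'\ge0$, condition (A1) gives
$$E\big(X_L(u)-X_L(u')\big)^2\to|u-u'|^{2-\alpha}.$$
Hence the covariances of $X_L$ at these points converge to those of a fractional Brownian motion $X$ with Hurst index $1-\alpha/2$.

Now $\psi_L\to\psi$ uniformly, and $\psi$ is a uniform limit of dyadic step functions. By (4.5), a uniform change of size $\epsilon$ in the weights changes each component of $U_j^L/\sigma$ by at most $\sqrt K\epsilon$ in $L^2(P)$. It follows that, for each fixed $m$, the covariance matrix of $(U_j^L/\sigma)_{j<2^m}$ converges to that of
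$$\Big(\int\psi(u-j)\,dX(u)\Big)_{j<2^m}.$$
For a component $\psi^{(l)}$, the limiting variance is a positive multiple of $\int|\widehat{\psi^{(l)}}(\omega)|^2|\omega|^{\alpha-1}d\omega$ (Pipiras and Taqqu, 2000), and so is positive. For each fixed $L$, the vector $U_0^L$ is nondegenerate because the covariance matrix of the errors is nonsingular. We conclude that
$$\inf_LE|U_0^L|/\sqrt{V(L)}>0,\tag{4.10}$$
and that $\mu_m(L)/\sqrt{V(L)}$ has a positive limit for every fixed $m$.

*Part (ii).* Let $\Gamma$ have height $m+1$ and halves $\Gamma',\Gamma''$. For $A\subset\Gamma$,
$$Q_{m+1}(A)\ge Q_m(A\cap\Gamma')+Q_m(A\cap\Gamma'').$$
Thus $\Lambda_\Gamma\le\max(\Lambda_{\Gamma'},\Lambda_{\Gamma''})$. On the noise, both variables in this maximum have mean $\mu_m(L)$. By (i), their mean absolute deviations are at most $C\sigma w_m^{-a/2}$. Hence
$$\mu_{m+1}(L)\le\mu_m(L)+C\sigma w_m^{-a/2}.\tag{4.11}$$
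The increments are summable and $\mu_0(L)\le C\sigma$, which proves the upper bound.

For the lower bound, take $A=\Gamma$ in (2.2). For a block of height $m$, we have $Q_m(\Gamma)=2^m\sum_{l\le m}w_l2^{-l}\le C2^m$. Therefore
$$\Lambda_\Gamma(U^L)\ge c2^{-m}\sum_{j\in\Gamma}|U_j^L|,$$
and (4.10) applies.

*Part (iii).* Let $m'>m$. By (4.11) and (ii), $\mu_{m'}(L)\le\frac32\mu_m(L)$ once $m$ exceeds a constant that does not depend on $L$.

For the reverse comparison, divide a block $\Gamma$ of height $m'$ into $q=2^{m'-m}$ blocks of height $m$. Put $y=0.99\mu_m(L)$, and let $\theta$ be the fraction of these blocks on which the norm (2.2) of $U^L$ is at least $y$. Suppose $\theta>0$. Choose a maximizing set in each such block, let $A$ be their union, and put $u=Q_m(A)$. Then
$$u\ge\theta qw_m,\qquad\sum_{j\in A}|U_j^L|^2\ge y^2u,\qquad Q_{m'}(A)\le u+\kappa_mqw_m,$$
where $\kappa_m=\sum_{k\ge1}2^{-k}w_{m+k}/w_m$. Consequently,
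$$\Lambda_\Gamma(U^L)^2\ge y^2\frac\theta{\theta+\kappa_m}\ge\frac{y^2\theta^2}{1+\kappa_m}.$$
The final bound is trivial when $\theta=0$. Taking square roots and expectations gives
$$\mu_{m'}(L)\ge0.99\,\mu_m(L)\,E\theta\big/\sqrt{1+\kappa_m}.$$
As $m\to\infty$, parts (i) and (ii) show that $E\theta\to1$, uniformly in $L$ and $m'$. Dominated convergence gives $\kappa_m\to1$. Since $0.99/\sqrt2>2/3$, part (iii) follows.

*Part (iv).* The ratio $\mu_{m_0}(L)/\sqrt{V(L)}$ has a positive limit. Its values at two sufficiently large $L,L'$ are therefore within a factor $4/3$ of each other. Two applications of (iii) give the constant $\frac32\cdot\frac43\cdot\frac32=3$. ∎

## 5 Proof of Theorem 3.2

We first obtain a general hypercube bound, and then construct two hypercubes in $\mathcal H$.

Let $\varphi\not\equiv0$ be continuous on $\mathbb R$, of bounded variation, and supported on $[0,1]$. Fix $s\ge0$ and $c_0>0$. Put $i=i(s)$, $L=n2^{-i}$ and $b=c_02^{-is}$. For $\mathcal J\subset\{0,\dots,2^i-1\}$, define
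$$g_\eta(x)=b\sum_{j\in\mathcal J}\eta_j\varphi(2^ix-j),\qquad\eta\in\{0,1\}^{\mathcal J}.$$

**Lemma 5.1** *Under (A1) and (A3), every estimator $\tilde g$ satisfies*
$$\max_\eta E_\eta\|\tilde g-g_\eta\|_p^p\ge c\,2^{-i(ps+1)}|\mathcal J|.$$

*Proof.* Let $u\in\mathbb R^n$ be the difference between the mean vectors of two models whose indices $\eta$ differ in one coordinate. Extend $u$ by zero, and put $\hat u(\omega)=\sum_tu_te^{\mathrm it\omega}$. We have $\sum_t|u_t|\le CbL$ and $\sum_t|u_{t+1}-u_t|\le Cb$. Hence
$$|\hat u(\omega)|\le Cb\min(L,|\omega|^{-1}),\qquad|\omega|\le\pi.$$

Let $\Sigma$ be the covariance matrix of the errors, so that $z^\top\Sigma z=\int_{-\pi}^\pi|\hat z|^2f$. Parseval's identity and the Cauchy–Schwarz inequality give
$$u^\top\Sigma^{-1}u=\sup_{z\ne0}\frac{(z^\top u)^2}{z^\top\Sigma z}\le\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\hat u|^2}f.$$
Split the integral into the interval $|\omega|\le\pi/L$ and the bands $\pi/(2L')<|\omega|\le\pi/L'$, for $L'=1,2,4,\dots,L/2$. By (A3), (4.2) and (4.3),
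$$u^\top\Sigma^{-1}u\le Cb^2\sum_{k=0}^{\log_2L}\frac1{V(2^k)}\le\frac{Cb^2}{V(L)}\le C.$$

The two laws thus have bounded Kullback–Leibler divergence. The sum of the error probabilities of any test between them is then bounded away from zero (Tsybakov, 2009, Lemma 2.6). On the cell where the two regression functions differ, the $p$th power losses of any estimate under the two models add up to at least $2^{1-p}b^p2^{-i}\|\varphi\|_p^p$. Averaging over $\eta$ and summing over the cells, as in Assouad's lemma, proves the claim. ∎

**The first term of $R_n$.** Take an infinitely differentiable $\varphi$, $s=s_2$ and $\mathcal J=\{0,\dots,2^i-1\}$. At levels $k\le i$, approximation by the value at the left endpoint has error at most $Cb\le Cc_02^{-ks_2}$. At levels $k>i$, the Taylor polynomial at that endpoint has error at most $Cb2^{-(k-i)N}\le Cc_02^{-ks_2}$.

For small $c_0$, all $g_\eta$ therefore belong to $\mathcal H$, with every $S_k$ empty. Lemma 5.1 gives the lower bound $c\,\delta_n(s_2)^{ps_2}$. This proves the theorem when $\gamma<\gamma_*$.

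**The second term of $R_n$.** Suppose that $\gamma\ge\gamma_*$. The hypotheses then imply $\gamma>0$. They also imply
$$s_1\le N-1+\gamma.\tag{5.1}$$
For $p>2N+1$ this is assumed. For $p\le2N+1$, we have $p\alpha\le2N+\alpha$, and $s_2<N$ gives
$$1-\gamma\le\frac{p\alpha(s_2-s_1)}{2s_2+\alpha}<\frac{p\alpha(N-s_1)}{2N+\alpha}\le N-s_1.$$

Smooth bumps would create too many exceptional intervals at levels finer than their own. We use bumps built from a Cantor measure instead.

Let $\mathcal D=\{k\ge1:\lfloor k\gamma\rfloor>\lfloor(k-1)\gamma\rfloor\}$, so that $|\mathcal D\cap[1,k]|=\lfloor k\gamma\rfloor$. Let $\varrho$ be the law of $\sum_{k\in\mathcal D}\zeta_k2^{-k}$, where the $\zeta_k$ are independent fair bits. Its support is covered by $2^{\lfloor k\gamma\rfloor}$ closed intervals of length $2^{-k}$. Each dyadic interval of that length has mass at most $2^{-\lfloor k\gamma\rfloor}$. The distribution function $F$ of $\varrho$ is therefore Hölder continuous with exponent $\gamma$.

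Let $B_N$ be the $N$-fold convolution of $1_{[0,1]}$, and set
$$\varphi(x)=(B_N*\varrho)\big((N+1)x\big).$$
This function is nonzero and supported on $[0,1]$, and
$$\varphi^{(N-1)}(x)=(N+1)^{N-1}\sum_{l=0}^N(-1)^l\binom Nl F\big((N+1)x-l\big).$$
Thus $\varphi$ is continuous and of bounded variation, and $\varphi^{(N-1)}$ is Hölder continuous with exponent $\gamma$. Moreover, $\varphi^{(N-1)}$ is locally constant outside a compact set that can be covered by $C2^{k\gamma}$ intervals of length $2^{-k}$, for every $k\ge0$.

Take $s=s_1$, and fix a large integer $k_*$. Let $\mathcal J$ consist of the indices $j$ for which
$$j2^{-i}=\sum_{k\in\mathcal D,\ k_*<k\le i}\zeta_k2^{-k}$$
for some bits $\zeta_k$. Then $|\mathcal J|\asymp2^{(i-k_*)\gamma}$, with absolute constants. We check Definition 2.1 for $g_\eta$ at every level $k$.

1. For $k\le k_*$, take $S_k=\emptyset$. Approximation by the value at the left endpoint has error at most $Cc_0$.

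2. For $k_*<k\le i$, the support of $g_\eta$ is covered by at most $2\cdot2^{(k-k_*)\gamma}$ intervals of length $2^{-k}$. Let $S_k$ index the intervals of Definition 2.1 that meet this support. On these, approximation by the value at the left endpoint has error at most $Cb\le Cc_02^{-ks_1}$. On all others, $g_\eta$ vanishes.

3. For $k>i$, the set where $g_\eta^{(N-1)}$ is not locally constant is covered by at most $C|\mathcal J|2^{(k-i)\gamma}\le C2^{(k-k_*)\gamma}$ intervals of length $2^{-k}$. Let $S_k$ index the intervals of Definition 2.1 that meet this set. On these, by (5.1), the Taylor polynomial at the left endpoint has error at most
$$Cb2^{-(k-i)(N-1+\gamma)}\le Cc_02^{-ks_1}.$$
On all others, $g_\eta$ is a polynomial of degree less than $N$.

In every case $|S_k|\le C2^{(k-k_*)\gamma}$, where $C$ does not depend on $k_*$ or $c_0$. First choose $k_*$ so that $C2^{-k_*\gamma}\le C_3$. Then choose $c_0$ small enough that the approximation errors above satisfy Definition 2.1.

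All $g_\eta$ now lie in $\mathcal H$, and Lemma 5.1 gives the lower bound
$$c\,2^{-i(ps_1+1-\gamma)}=c\,\delta_n(s_1)^{ps_1+1-\gamma}.$$
Together with the bound for the first term, this proves Theorem 3.2. ∎
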